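# Sparse Linear Auto-Encoders Below the k/ε Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear encoder builds $k$ features, each from at most $r$ of the original variables. Magdon-Ismail and Boutsidis showed that $r=O(k/\varepsilon)$ suffices to come within a factor $1+\varepsilon$ of the reconstruction error of PCA. Their features share one set of $r$ variables, and no such construction can go below $r=k/\varepsilon$ in the worst case. This leaves two questions:

(i) Can the features be sparser than $k/\varepsilon$ on every input?

(ii) If so, what is the correct constant?

We give a polynomial-time algorithm that constructs an orthonormal encoder with
$$r=\left\lceil \frac{1+\frac2\pi(k-1)}{\varepsilon}\right\rceil+2k-1 .$$
For every $k$, the coefficient of $1/\varepsilon$ is optimal among orthonormal encoders to within an additive $0.046$. We also show that non-orthogonal encoders do strictly better. Their optimal sparsity is asymptotic to $c_*k/\varepsilon$, where $c_*$ is given by a variational formula and satisfies $0.03<c_*<0.603<2/\pi$.

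## 1 Introduction

A linear auto-encoder compresses a data matrix $X\in\mathbb R^{n\times d}$ to the features $XH$, where $H\in\mathbb R^{d\times k}$, and reconstructs it as $XHG$. We judge the encoder $H$ by the criterion of Magdon-Ismail and Boutsidis [MB15].

**Definition 1 (Information loss).** $\ \ell(H,X)=\min_{G\in\mathbb R^{k\times d}}\|X-XHG\|_F^2$.

PCA attains the smallest possible loss, $\|X-X_k\|_F^2$, where $X_k$ is a best rank-$k$ approximation of $X$. Its features usually involve all $d$ variables, which makes them hard to interpret. Call $H$ *$r$-sparse* if each column has at most $r$ non-zero entries.

> **Problem: Optimal $r$-sparse encoder [MB15].** Given $X$, $k<\operatorname{rank}(X)$ and $\varepsilon>0$, construct an $r$-sparse $H$ with $\ell(H,X)\le(1+\varepsilon)\|X-X_k\|_F^2$, keeping $r$ as small as possible.

The main theorem of [MB15] (Theorem 7 there) applies when $r>5k$. In time $O(ndr+(n+d)r^2+dk^3)$ it constructs an $r$-sparse encoder with orthonormal columns and
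$$\mathbb E\,\ell(H,X)\le\Big(1+\frac{5k}{r-5k}\Big)\|X-X_k\|_F^2. \tag{1}$$
A slower variant needs only $r\approx 2k/\varepsilon$.

In these encoders all columns have the same support. The number of non-zero rows of $H$ is called its *combined sparsity*, and [MB15] proves that it must be at least $k/\varepsilon$ in the worst case. The problem itself restricts only individual columns. We use this freedom to go below $k/\varepsilon$, and we determine how far it leads.

### 1.1 Notation

We write $[d]=\{1,\dots,d\}$ and $e_i$ for the standard basis vectors. For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts non-zeros. The singular values of $X$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $U_k,V_k$ hold its top $k$ left and right singular vectors. A matrix $H$ is *orthonormal* if $H^TH=I$. The vector $g$ is standard Gaussian and $\theta$ is uniform on the unit sphere, in the dimension given by the context. Running times count arithmetic operations. Set
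$$\beta_k=1+\frac2\pi(k-1).$$

**Definition 2 (Worst-case excess loss).** Let
$$\varepsilon(k,r)=\sup_X\ \inf_H\ \frac{\ell(H,X)}{\|X-X_k\|_F^2}-1,$$
where $X$ ranges over matrices of any size with rank greater than $k$, and $H$ over $r$-sparse encoders with $k$ columns. Define $\varepsilon_\perp(k,r)$ in the same way, with $H$ also required to be orthonormal.

### 1.2 Outline of Results

**Polynomial-time Algorithm with Constant $2/\pi$.** For all $r\ge2k$ we construct an orthonormal $r$-sparse encoder with
$$\mathbb E\,\ell(H,X)\le\Big(1+\frac{\beta_k}{r-2k+1}\Big)\|X-X_k\|_F^2$$
(Theorem 8). A faster version comes within any fixed factor greater than one of the constant $\beta_k$, and stays within the running time of (1).

**Matching Lower Bound for Orthonormal Encoders.** For every $k$ (Theorem 10),
$$\frac{2k+1}{\pi}\ <\ \liminf_{r\to\infty} r\,\varepsilon_\perp(k,r)\ \le\ \limsup_{r\to\infty} r\,\varepsilon_\perp(k,r)\ \le\ \beta_k\ <\ \frac{2k+1}{\pi}+0.046 .$$

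**The Optimal Constant for General Encoders.** As $r\to\infty$ and then $k\to\infty$, the upper and lower limits of $(r/k)\,\varepsilon(k,r)$ coincide (Theorem 12). Their value $c_*$ is an infimum of normalized squared Gaussian widths. We do not have a closed form for it, but we prove $0.03<c_*<0.603$ (Lemma 13). Orthogonality therefore has a cost in the leading term.

The paper is theoretical, and we report no experiments.

### 1.3 Discussion of Related Work

**Column Subset Selection.** The bound (1) comes from the algorithm of Boutsidis, Drineas and Magdon-Ismail [BDM14], which finds a $(1+\varepsilon)$-optimal rank-$k$ approximation in the span of $(2+o(1))k/\varepsilon$ columns. This gives the best published guarantee for sparse encoders that we know.

Guruswami and Sinop [GS12] need only $k/\varepsilon+k-1$ columns when the approximation may use their whole span. Later work analyzes simpler or faster selection rules [Osi23, CK26, Epp26]. Every column selection method is subject to the $k/\varepsilon$ lower bound [BDM14, GS12], so no improvement along that route can give our result.

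**Rotated Factors.** Rotating the principal components to simplify them goes back at least to varimax [Kai58]. Jennrich [Jen04] studied criteria of $\ell_1$ type. Hu, Pan, Wang and Wu [HPWW14] alternate rotation with truncation, and Chen and Rohe [CR20] also seek sparsity in a rotated basis. Our algorithm follows this outline. What we add is a weighted rotation criterion that controls the information loss to relative error, together with an essentially tight worst-case analysis.

**Sparsifying a Vector.** Maurey's sampling argument [Pis81] gives an $r$-term approximation whose squared error is a squared $\ell_1$ norm divided by $r$. See [WSC+18] for optimal unbiased sampling and [FKKD17] for randomized rounding in sparse PCA. We need a version that preserves a few linear equations exactly, and we adapt two known techniques to get it. The first is volume sampling with its symmetric-polynomial analysis [DRVW06, GS12], applied to bordered determinants as in [TBUA23]. The second is the cube method [DT04] with nearly isotropic steps, as in [Ban19].

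## 2 Optimal Sparse Linear Encoder

We begin with the sparsification tool. We then turn any orthonormal basis of a good subspace into a sparse encoder, and show that a random basis gives the constant $2/\pi$. The lower bound follows, and finally we drop orthogonality.

### 2.1 Sparsification with Exact Linear Constraints

**Lemma 3.** Let $u_1,\dots,u_d$ lie in a Euclidean space, let $y_1,\dots,y_d\in\mathbb R^m$, and put $a=\sum_i\|u_i\|$. Call $w\in\mathbb R^d$ *feasible* if $\sum_iw_iy_i=\sum_iy_i$, and write $\operatorname{err}(w)=\sum_i(w_i-1)u_i$.

(i) For an integer $r>m$, a deterministic polynomial-time algorithm finds a feasible $w$ with
$$\|w\|_0\le r,\qquad \|\operatorname{err}(w)\|^2\le \frac{a^2}{r-m}.$$

(ii) For integers $s\ge1$ and $L\ge m+2$, a randomized algorithm finds a feasible $w$ with
$$\|w\|_0\le s+L,\qquad \mathbb E\operatorname{err}(w)=0,\qquad \mathbb E\|\operatorname{err}(w)\|^2\le\frac{L}{L-m-1}\cdot\frac{a^2}{s}.$$
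Given the $y_i$ and the norms $\|u_i\|$, it runs in time $O(dL^2)$.

*Proof.* We may assume that every $u_i$ is non-zero. Otherwise, let $\mathcal Y$ be the span of the $y_i$ with $u_i=0$, and let $m_0=\dim\mathcal Y$. Solve the problem on the other indices, with the $y_i$ projected onto $\mathcal Y^\perp$ and with $m,r,L$ reduced by $m_0$. The remaining violation of the constraints lies in $\mathcal Y$. It can be removed using $m_0$ indices with $u_i=0$, which leaves $\operatorname{err}(w)$ unchanged.

*Part (i).* Put $z_i=\sqrt{\|u_i\|/a}$, so that $z$ is a unit vector, and substitute $x_i=z_iw_i$. Let $U$ and $Y$ have columns $u_i/z_i$ and $y_i/z_i$. Then $\|U\|_F^2=a^2$ and $\operatorname{err}(w)=U(x-z)$, and feasibility means $Y(x-z)=0$.

Let $Q=[z,Q']$ be an orthonormal basis for the span of $z$ and the rows of $Y$. It has $q\le m+1$ columns. Define
$$K=(I-QQ^T)\,U^TU\,(I-QQ^T).$$
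If $Q^Tx=e_1$, then $x-z=(I-QQ^T)x$. In that case $w$ is feasible and $\|\operatorname{err}(w)\|^2=x^TKx$. We look for a sparse $x$ of this kind.

Let $s=\min\{r-q,\operatorname{rank}K\}$, so that $s+q\le\min\{r,d\}$. For $S\subseteq[d]$, let $K_S$ be the principal submatrix of $K$ and let $Q_S$ consist of the corresponding rows of $Q$. Write $\mathsf e_j(\cdot)$ for the sum of the principal minors of order $j$. For $|S|\ge s+q$, define the polynomial coefficients
$$f(S)=[t^q]\ \mathsf e_{s+q}(K_S+tQ_SQ_S^T),\qquad f'(S)=[t^{q-1}]\ \mathsf e_{s+q}(K_S+tQ'_SQ_S'^T).$$
The two polynomials are non-negative for $t\ge0$ and have degrees at most $q$ and $q-1$. Hence $f,f'\ge0$.

Since $KQ=0$, passing to eigenvalues gives $f([d])=\mathsf e_s(K)>0$ and $f'([d])=\mathsf e_{s+1}(K)$. If $s=\operatorname{rank}K$, the latter is zero. Otherwise $s+1\ge r-m$, and we use $(s+1)\mathsf e_{s+1}(K)\le\operatorname{Tr}(K)\,\mathsf e_s(K)$ with $\operatorname{Tr}K\le a^2$. In both cases
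$$\frac{f'([d])}{f([d])}\le\frac{a^2}{r-m}.$$

For $|S|>s+q$, counting minors gives
$$\sum_{i\in S}f(S\setminus\{i\})=(|S|-s-q)f(S),$$
and the same identity holds for $f'$. So some index can be deleted while keeping $f>0$ and not increasing $f'/f$. Delete indices in this way until $|S|=s+q$. Each value of $f$ or $f'$ is computed in polynomial time by interpolating characteristic polynomials.

For the final $S$, consider
$$\mathcal K=\begin{pmatrix}K_S&Q_S\\Q_S^T&0\end{pmatrix},$$
and let $\mathcal K'$ be the analogous matrix built from $Q'$. The Schur complement identity
$$\det(K_S+tQ_SQ_S^T)=(-t)^q\det\begin{pmatrix}K_S&Q_S\\Q_S^T&-I/t\end{pmatrix}$$
shows that $f(S)=(-1)^q\det\mathcal K$. Likewise $f'(S)=(-1)^{q-1}\det\mathcal K'$.

Thus $\mathcal K$ is invertible, and we can solve
$$K_Sx_S+Q_S\nu=0,\qquad Q_S^Tx_S=e_1.$$
Extend $x_S$ by zeros. By Cramer's rule,
$$x^TKx=-\nu_1=-\frac{\det\mathcal K'}{\det\mathcal K}=\frac{f'(S)}{f(S)}\le\frac{a^2}{r-m}.$$

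*Part (ii).* Put $p_i=\min\{1,s\|u_i\|/a\}$. We run a random walk $x\in[0,1]^d$, starting at $x=p$, and return $w_i=x_i/p_i$. Call $i$ *live* if $0<x_i<1$. Only live coordinates move. While at least $L$ indices are live, perform the following step.

Take a window of $L$ live indices. Choose $L-m-1$ orthonormal vectors $\zeta_l$ supported on the window, each satisfying
$$\sum_i\zeta_{li}=0,\qquad \sum_i\zeta_{li}\,y_i/p_i=0.$$
Let $\alpha_l^\pm>0$ be the largest numbers with $x\pm\alpha_l^\pm\zeta_l\in[0,1]^d$. Pick $l$ with probability $c/(\alpha_l^+\alpha_l^-)$, where $c$ is the normalizing constant. Add to $x$ the increment $\xi=\alpha_l^+\zeta_l$ with probability $\alpha_l^-/(\alpha_l^++\alpha_l^-)$, and $\xi=-\alpha_l^-\zeta_l$ otherwise.

Each step removes a live index, so there are at most $d$ steps. Each step also preserves feasibility and the sum $\sum_ix_i\le s$. At the end, at most $s$ coordinates equal one and fewer than $L$ are live. This proves the sparsity bound.

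Given the past, $\xi$ has mean zero and covariance $cP$, where $P=\sum_l\zeta_l\zeta_l^T$ is a projector of rank $L-m-1$. Every live index has $\|u_i/p_i\|=a/s$. So, conditionally on the past,
$$\mathbb E\Big\|\sum_i\xi_i\frac{u_i}{p_i}\Big\|^2\le cL\frac{a^2}{s^2}=\frac{L}{L-m-1}\cdot\frac{a^2}{s^2}\,\mathbb E\|\xi\|^2.$$
Martingale increments are orthogonal, and the final point satisfies $\mathbb E\|x-p\|^2\le\mathbb E\|x\|^2\le s$. Summing over the steps proves the error bound. The martingale property also gives $\mathbb E\operatorname{err}(w)=0$.

For the running time, keep a full QR factorization of the $L\times(m+1)$ constraint matrix of the window. The last $L-m-1$ columns of its orthogonal factor serve as the $\zeta_l$. Replacing an index that is no longer live is a rank-one update, which costs $O(L^2)$ [GV96]. Computing all the $\alpha_l^\pm$ costs the same. Each index enters the window at most once. ∎

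### 2.2 Sparse Linear Encoders from Rotations

For an orthonormal $Z=[z_1,\dots,z_k]\in\mathbb R^{d\times k}$, define
$$\Delta=X-XZZ^T,\qquad t_i=\|\Delta e_i\|,\qquad \Gamma(Z)=\sum_{j=1}^k\Big(\sum_{i=1}^dt_i|Z_{ij}|\Big)^2 .$$
The residual $\Delta$ depends only on the span of $Z$, whereas $\Gamma(Z)$ depends on the basis. The next lemma is a special case of [BDM14, Lemma 3.1].

**Lemma 4.** If $F\in\mathbb R^{d\times k}$ satisfies $Z^TF=I$, then $\ell(F,X)\le\|\Delta\|_F^2+\|\Delta F\|_F^2$.

*Proof.* With the decoder $Z^T$, the error is $X-XFZ^T=\Delta-\Delta FZ^T$. The two terms are orthogonal because $\Delta Z=0$. ∎

We sparsify the columns of $Z$ one at a time. The linear constraints maintain both $Z^TF=I$ and orthogonality.

> **Blackbox algorithm to compute an encoder from a basis**
>
> **Inputs:** $X$; orthonormal $Z\in\mathbb R^{d\times k}$; sparsity $r\ge2k$.
>
> **Output:** Orthonormal $r$-sparse encoder $H$.
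>
> 1. For $j=1,\dots,k$, apply Lemma 3 with
> $$u_i=Z_{ij}\,\Delta e_i,\qquad y_i=Z_{ij}\,[Z,f_1,\dots,f_{j-1}]^Te_i,$$
> and let $f_j$ have entries $w_iZ_{ij}$.
> 2. Return $H=[f_1/\|f_1\|,\dots,f_k/\|f_k\|]$.

**Theorem 5 (Blackbox encoder from a basis).** With Lemma 3(i), the output is orthonormal and $r$-sparse, and
$$\ell(H,X)\le\|\Delta\|_F^2+\frac{\Gamma(Z)}{r-2k+1}.$$
With Lemma 3(ii), for $2k<L<r$ and $s=r-L$, the output is again orthonormal and $r$-sparse. It is computed in time $O(ndk+dkL^2)$, and
$$\mathbb E\,\ell(H,X)\le\|\Delta\|_F^2+\frac{L}{L-2k}\cdot\frac{\Gamma(Z)}{r-L}.$$

*Proof.* Feasibility gives $Z^Tf_j=Z^Tz_j=e_j$. For $l<j$ it also gives $f_l^Tf_j=f_l^Tz_j=0$. So $F=[f_1,\dots,f_k]$ has non-zero orthogonal columns, and $Z^TF=I$.

Each call has $m\le2k-1$ constraints and $a=\sum_it_i|Z_{ij}|$. Since $\Delta z_j=0$, its error vector is exactly $\Delta f_j$. Sum the bounds of Lemma 3 over $j$ and apply Lemma 4. Rescaling the columns does not change the loss. ∎

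Cauchy–Schwarz gives $\Gamma(Z)\le k\|\Delta\|_F^2$ for every basis, which corresponds to sparsity about $k/\varepsilon$. A random rotation does better.

**Lemma 6 (Random rotation).** If $O$ is a uniformly random $k\times k$ orthogonal matrix, then $\mathbb E\,\Gamma(ZO)\le\beta_k\|\Delta\|_F^2$.

*Proof.* Write row $i$ of $Z$ as $\rho_in_i^T$, with $\rho_i\ge0$ and $\|n_i\|=1$. Each column of $O$ is uniform on the sphere, and $\mathbb E\|g\|^2=k$. Therefore
$$\mathbb E\,\Gamma(ZO)=\mathbb E\Big(\sum_it_i\rho_i|\langle n_i,g\rangle|\Big)^2 .$$
The expansion of $|x|$ in normalized Hermite polynomials has only even terms. Its squared constant coefficient is $2/\pi$, and all its squared coefficients sum to one. Hence
$$\mathbb E\,|\langle n_i,g\rangle|\,|\langle n_{i'},g\rangle|\le\frac2\pi+\Big(1-\frac2\pi\Big)\langle n_i,n_{i'}\rangle^2 .$$
Expanding the square gives
$$\mathbb E\,\Gamma(ZO)\le\frac2\pi\Big(\sum_it_i\rho_i\Big)^2+\Big(1-\frac2\pi\Big)\Big\|\sum_it_i\rho_i\,n_in_i^T\Big\|_F^2 .$$
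The first square is at most $k\|t\|^2$, because $\sum_i\rho_i^2=k$. The matrix in the second term equals $Z^TY$, where $Y$ has rows $t_in_i^T$. Its squared norm is thus at most $\|Y\|_F^2=\|t\|^2$. Finally, $\|t\|^2=\|\Delta\|_F^2$. ∎

To avoid an exact SVD we use the following published result.

**Lemma 7 (Approximate SVD; [BDM14, Section 3.1]).** For $2\le k<\operatorname{rank}(X)$ and $0<\eta<1$, a randomized algorithm running in time $O(ndk/\eta)$ computes an orthonormal $Z\in\mathbb R^{d\times k}$ with
$$\mathbb E\|X-XZZ^T\|_F^2\le(1+\eta)\|X-X_k\|_F^2.$$

> **Rotated Sparse Linear Encoder Algorithm**
>
> **Inputs:** $X$; target rank $k$; sparsity $r$.
>
> **Output:** Orthonormal $r$-sparse encoder $H$.
>
> 1. Set $Z=V_k$, or compute $Z$ by Lemma 7.
> 2. Draw a uniformly random $k\times k$ orthogonal matrix $O$.
> 3. Return the output of the blackbox algorithm on $X$, $ZO$ and $r$.

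**Theorem 8 (Sparse linear encoder).** Let $X\in\mathbb R^{n\times d}$ and $1\le k<\operatorname{rank}(X)$.

(i) For $r\ge2k$, a randomized polynomial-time algorithm constructs an orthonormal $r$-sparse encoder with
$$\mathbb E\,\ell(H,X)\le\Big(1+\frac{\beta_k}{r-2k+1}\Big)\|X-X_k\|_F^2 .$$

(ii) For $k\ge2$, $0<\delta\le1$ and $r>5k/\delta$, a randomized algorithm running in time $O(ndr/\delta+dk^3/\delta^2)$ constructs an orthonormal $r$-sparse encoder with
$$\mathbb E\,\ell(H,X)\le\Big(1+\frac{(1+3\delta)\beta_k}{r-5k/\delta}\Big)\|X-X_k\|_F^2 .$$

*Proof.* For (i), take $Z=V_k$ and combine the first bound of Theorem 5 with Lemma 6.

For (ii), use Lemma 7 with $\eta=\delta\beta_k/r\le\delta/5$. Then use the second bound of Theorem 5 with $L=2k+\lceil2k/\delta\rceil$. We have $L\le5k/\delta$ and $L/(L-2k)\le1+\delta$. Conditioning on $Z$ and applying Lemma 6, the expected approximation ratio is at most
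$$(1+\eta)\Big(1+\frac{(1+\delta)\beta_k}{r-L}\Big)\le1+\frac{\big(\delta+(1+\delta/5)(1+\delta)\big)\beta_k}{r-5k/\delta}\le1+\frac{(1+3\delta)\beta_k}{r-5k/\delta}.$$
The time is $O(ndk/\eta+dkL^2)$, and $k/\eta=O(r/\delta)$. ∎

**Comments.**

1. At $\delta=1$, part (ii) already improves (1), in the same range of $r$ and within the same time. For any fixed $\delta$ the time is $O(ndr+dk^3)$.

2. By part (i), sparsity $r=\lceil\beta_k/\varepsilon\rceil+2k-1$ suffices. This is strictly less than $k/\varepsilon$ whenever $k\ge2$ and $\varepsilon\le0.09$. Theorem 9 of [MB15] states a $k/\varepsilon$ lower bound for $r$-sparse encoders, but its proof concerns combined sparsity. That proof is unaffected, since our columns may have different supports. Our result shows that the statement does not hold for the sparsity of individual columns.

3. Theorem 5 holds for every basis. Any procedure that lowers $\Gamma(ZO)$ over rotations $O$ improves the guarantee for the input at hand.

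### 2.3 Lower Bound on Sparsity

In the hard instance, the rows of $V_k$ point nearly uniformly in all directions, and each row is repeated many times. A good encoder must nearly reproduce the sum of the rows within each group of repetitions. This forces it to be large in every seminorm, while sparsity forces it to be small in a suitable one.

Call a seminorm $N$ on $\mathbb R^k$ *admissible* if $N(x)\le\sqrt k\,\|x\|$ for all $x$.

**Lemma 9 (Hard instance).** Fix $k\ge1$ and $0<\eta<1$. For all sufficiently large $r$ there is a matrix $X$ of rank greater than $k$ with the following properties, where $V=V_k$ and $\tau=\|X-X_k\|_F^2$.

(a) Every $H\in\mathbb R^{d\times k}$ satisfies
$$\ell(H,X)-\tau\ge(1-\eta)\inf_{B\text{ invertible}}\|X(V-HB)\|_F^2 .$$

(b) If $F\in\mathbb R^{d\times k}$ and an admissible $N$ satisfy $\sum_iN(F^Te_i)\le\sqrt r\,\|F\|_F$, then
$$\|X(V-F)\|_F\ge\big(\sqrt k\;\mathbb EN(\theta)-\eta\big)\sqrt{\tau/r}.$$

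*Proof.* We first find an orthonormal $W\in\mathbb R^{D\times k}$ whose rows $w_\alpha$ satisfy
$$\frac1{\sqrt D}\sum_{\alpha=1}^DN(w_\alpha)\ge\sqrt k\;\mathbb EN(\theta)-\frac\eta2\qquad\text{for all admissible }N. \tag{2}$$
Draw independent uniform unit vectors $\theta_1,\dots,\theta_D$, and put
$$\Sigma=\frac kD\sum_\alpha\theta_\alpha\theta_\alpha^T,\qquad w_\alpha=\sqrt{k/D}\;\Sigma^{-1/2}\theta_\alpha.$$
Almost surely $\Sigma\to I$ as $D\to\infty$. On the sphere, the admissible seminorms are uniformly bounded and uniformly Lipschitz, so the law of large numbers holds uniformly over them. Thus (2) holds for some $D$ and $W$ depending only on $k$ and $\eta$.

Set $M=r^2$, $d=DM$ and $\gamma=\sqrt{kD/r}$. Let $J=I_D\otimes\mathbf 1_M\in\mathbb R^{d\times D}$, and define
$$V=JW/\sqrt M,\qquad X=\big(I_d+\gamma JJ^T+\Lambda VV^T\big)^{1/2}.$$
The eigenvalues of $X^2$ are $1+\gamma M+\Lambda$, $1+\gamma M$ and $1$, with multiplicities $k$, $D-k$ and $d-D$. The top eigenspace is spanned by $V$, and $\tau\le DM(1+\gamma)$. Choose $\Lambda$ so large that $\sigma_{k+1}^2\le\eta\sigma_k^2$.

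*Part (a).* Let $P$ be the orthogonal projector onto the range of $XH$, and let $\Delta=X-X_k$. Then
$$\ell(H,X)=\|(I-P)X_k\|_F^2+\tau-\|P\Delta\|_F^2.$$
We have $\Delta\Delta^T\preceq\sigma_{k+1}^2(I-U_kU_k^T)$ and $\operatorname{Tr}P\le k$. Hence
$$\|P\Delta\|_F^2\le\sigma_{k+1}^2\big(k-\|PU_k\|_F^2\big)=\sigma_{k+1}^2\|(I-P)U_k\|_F^2\le\eta\,\|(I-P)X_k\|_F^2 .$$
Also $\|(I-P)X_k\|_F=\min_B\|XV-XHB\|_F$. Invertible matrices are dense, so (a) follows.

*Part (b).* Put $R=F-V$, so that $\|XR\|_F^2\ge\|R\|_F^2+\gamma\|J^TR\|_F^2$. We have $\sqrt M\,W=J^TF-J^TR$, and each row of $J^TF$ is the sum of one group of rows of $F$. The triangle inequality and Cauchy–Schwarz give
$$\begin{aligned}
\sqrt M\sum_\alpha N(w_\alpha)&\le\sum_iN(F^Te_i)+\sqrt{kD}\,\|J^TR\|_F\\
&\le\sqrt{rk}+\sqrt r\,\|R\|_F+\sqrt{kD}\,\|J^TR\|_F\\
&\le\sqrt{rk}+\sqrt{r(1+\gamma)}\;\|XR\|_F .
\end{aligned}$$
The last step uses $kD/\gamma=\gamma r$. Divide by $\sqrt{DM}\ge\sqrt{\tau/(1+\gamma)}$ and apply (2):
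$$\sqrt k\;\mathbb EN(\theta)-\frac\eta2\le\sqrt{\frac k{Dr}}+(1+\gamma)\sqrt{\frac r\tau}\;\|XR\|_F .$$
Since $\gamma\to0$ as $r\to\infty$ and $\sqrt k\,\mathbb EN(\theta)\le k$, this proves (b) for large $r$, uniformly in $F$ and $N$. ∎

For $\theta$ in dimension $k$, define
$$\lambda_k=k\,\mathbb E|\langle\theta,e_1\rangle|=\sqrt{\frac2\pi}\cdot\frac{k}{\mathbb E\|g\|}.$$
This number is known as the projection constant of $k$-dimensional Euclidean space (see [Grü60]).

**Theorem 10 (Lower bound for orthonormal encoders).** For every $k\ge1$,
$$\liminf_{r\to\infty}r\,\varepsilon_\perp(k,r)\ \ge\ \lambda_k^2\ >\ \frac{2k+1}\pi .$$

*Proof.* Take $X$ from Lemma 9. Let $H$ be orthonormal and $r$-sparse, let $B$ be invertible, and put $F=HB$. Then $\|F\|_F=\|B\|_F$, so some row $j$ of $B$ has norm at most $\|F\|_F/\sqrt k$.

The vector $v=B^{-1}e_j$ has inner product one with that row. Hence $\|v\|\ge\sqrt k/\|F\|_F$. Moreover $Fv=He_j$ is an $r$-sparse unit vector. The admissible seminorm $N(x)=\sqrt k\,|\langle x,v\rangle|/\|v\|$ therefore satisfies
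$$\sum_iN(F^Te_i)=\frac{\sqrt k\,\|He_j\|_1}{\|v\|}\le\sqrt r\,\|F\|_F,\qquad \sqrt k\;\mathbb EN(\theta)=\lambda_k .$$
For small $\eta$, Lemma 9 now gives $\ell(H,X)-\tau\ge(1-\eta)(\lambda_k-\eta)^2\tau/r$. Letting $\eta\to0$ proves the first inequality.

For the second, the formula for the mean of a chi variable gives $\lambda_{k+2}/\lambda_k=(k+2)/(k+1)$. So $q_k=\lambda_k^2/(2k+1)$ satisfies
$$\frac{q_{k+2}}{q_k}=\frac{2k^3+9k^2+12k+4}{2k^3+9k^2+12k+5}<1 .$$
Since $q_k\to1/\pi$, we get $q_k>1/\pi$. ∎

The gap between Theorems 8 and 10 is $\beta_k-\lambda_k^2<1-3/\pi<0.046$. The first few values are:

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| lower bound $\lambda_k^2$ | 1 | 1.621 | 2.250 | 2.882 | 3.516 |
| upper bound $\beta_k$ | 1 | 1.637 | 2.273 | 2.910 | 3.546 |

### 2.4 Oblique Sparse Linear Encoders

We now allow the columns of $H$ to be non-orthogonal. The rows of $V_k$ can then be expanded in an arbitrary basis, and the $\ell_1$ norm is replaced by a seminorm adapted to that basis.

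Let $A=[a_1,\dots,a_b]\in\mathbb R^{b\times b}$ be invertible. For $T\subseteq[b]$, let $\mathcal L_T=\operatorname{span}\{a_j:j\in T\}$, with orthogonal projector $P_T$. For a probability vector $\mu$ on $[b]$, write $\mu(T)=\sum_{j\in T}\mu_j$ and define
$$N_{A,\mu}(x)=\inf\Big\{\sum_{T\ne\emptyset}\sqrt{\mu(T)}\,\|x_T\|\ :\ x=\sum_{T\neq\emptyset}x_T,\ \ x_T\in\mathcal L_T\Big\}.$$
This is an oblique form of the latent group norm of [JOV09]. It is a seminorm, and $N_{A,\mu}(x)\le\|x\|$. A linear functional $\langle\cdot,y\rangle$ is dominated by it exactly when $\|P_Ty\|^2\le\mu(T)$ for all $T$. Hence
$$N_{A,\mu}(x)=\max\big\{\langle x,y\rangle:\ \|P_Ty\|^2\le\mu(T)\text{ for all }T\big\}. \tag{3}$$

**Definition 11.** Let
$$\psi(A)=\frac1b\,\sup_\mu\big(\mathbb E\,N_{A,\mu}(g)\big)^2,\qquad c_*=\inf_{b\ge1}\ \inf_{A\in\mathbb R^{b\times b}\text{ invertible}}\psi(A).$$

For $A=I$, the seminorm is $\sum_j\sqrt{\mu_j}\,|x_j|$, and $\psi(I)=2/\pi$.

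**Theorem 12 (Optimal constant for general encoders).**

(i) For every $k$, $\ \liminf_{r\to\infty}r\,\varepsilon(k,r)\ge c_*k$.

(ii) For every $c>c_*$ there is a $C$ such that $\varepsilon(k,r)\le ck/r$ whenever $k\ge C$ and $r\ge Ck$.

*Proof of (i).* Take $X$ from Lemma 9, an $r$-sparse $H$ and an invertible $B$. Put $F=HB$ and $A=B^T$. If $T_i$ is the support of row $i$ of $H$, then $F^Te_i\in\mathcal L_{T_i}$. For every $\mu$,
$$\sum_i\mu(T_i)=\sum_j\mu_j\|He_j\|_0\le r.$$
By Cauchy–Schwarz,
$$\sum_iN_{A,\mu}(F^Te_i)\le\sum_i\sqrt{\mu(T_i)}\,\|F^Te_i\|\le\sqrt r\,\|F\|_F .$$
So Lemma 9(b) applies for every $\mu$. Since $\mathbb E\|g\|\le\sqrt k$,
$$\sup_\mu\sqrt k\;\mathbb EN_{A,\mu}(\theta)\ge\sup_\mu\mathbb EN_{A,\mu}(g)\ge\sqrt{kc_*}.$$
Thus $\|X(V-HB)\|_F\ge(\sqrt{kc_*}-\eta)\sqrt{\tau/r}$. Apply Lemma 9(a) and let $\eta\to0$. ∎

*Proof of (ii).* Fix an invertible $A\in\mathbb R^{b\times b}$ with $\psi(A)<c$, and fix $\eta>0$. Write $N_\mu=N_{A,\mu}$. Below, $C$ depends only on $b$ and $\eta$.

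Let $Z=V_kO$ for a uniformly random orthogonal $O$. Define $\Delta$ and $t_i$ as in Section 2.2, and scale $X$ so that $\|\Delta\|_F=\|t\|=1$. Split the columns of $Z$ into blocks of size $b$, leaving fewer than $b$ columns over. For a block $Y\in\mathbb R^{d\times b}$ with rows $x_i$, put
$$\Phi=\sup_\mu\sum_it_iN_\mu(x_i).$$

*Step 1: allocating the non-zeros.* Consider decompositions $x_i=\sum_Tx_{iT}$ with $x_{iT}\in\mathcal L_T$, and numbers $p_T>0$, where $T$ ranges over non-empty subsets of $[b]$. Put $\alpha_T=\sum_it_i\|x_{iT}\|$. We minimize
$$\sum_T\frac{\alpha_T^2}{p_T}\qquad\text{subject to}\qquad\sum_{T\ni j}p_T\le1\quad(j\in[b]).$$
This program is jointly convex in the $x_{iT}$ and $p_T$, and it is strictly feasible. So it has optimal Lagrange multipliers, which we write as $\kappa^2\mu_j$ with $\kappa\ge0$ and $\mu$ a probability vector. Its value is
$$\inf\sum_T\Big(\frac{\alpha_T^2}{p_T}+\kappa^2\mu(T)p_T\Big)-\kappa^2=2\kappa\sum_it_iN_\mu(x_i)-\kappa^2\le\Phi^2 .$$
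Choose a feasible point of value at most $\Phi^2+\eta$.

*Step 2: sparsifying one block.* Independently for each $T$, apply Lemma 3(ii) to the matrices
$$u_i=(\Delta e_i)\,x_{iT}^T,\qquad y_i=(Z^Te_i)\,x_{iT}^T,$$
with parameters
$$m=kb,\qquad L=\lceil(1+1/\eta)(kb+1)\rceil,\qquad s=s_T=\lceil p_Tr/(1+\eta)\rceil .$$
Call the resulting weights $w_{iT}$, and let $\widehat Y$ have rows $\sum_Tw_{iT}x_{iT}$. Feasibility gives $Z^T\widehat Y=Z^TY$.

Coordinate $j$ of $A^{-1}x_{iT}$ vanishes unless $j\in T$. So the number of non-zeros in column $j$ of $\widehat Y(A^{-1})^T$ is at most
$$\sum_{T\ni j}(s_T+L)\le\frac r{1+\eta}+2^b(L+1).$$
This is at most $r$ once $r\ge Ck$.

Since $\Delta Y=0$, the matrix $\Delta\widehat Y$ is the sum of the errors of the separate calls. These errors are independent and have mean zero. Some outcome therefore satisfies
$$\|\Delta\widehat Y\|_F^2\le(1+\eta)\sum_T\frac{\alpha_T^2}{s_T}\le\frac{(1+\eta)^2(\Phi^2+\eta)}r. \tag{4}$$

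*Step 3: averaging over the rotation.* For $Q\in\mathbb R^{k\times b}$, put
$$\phi_\mu(Q)=\sum_it_iN_\mu(Q^TV_k^Te_i).$$
By Cauchy–Schwarz, $\phi_\mu$ is 1-Lipschitz in the Frobenius norm. The block $Y$ is distributed as $V_kQ$, where $Q=G(G^TG)^{-1/2}$ and $G$ is a $k\times b$ standard Gaussian matrix. We have
$$\mathbb E\|Q-G/\sqrt k\|_F^2\le\mathbb E\|I-G^TG/k\|_F^2=\frac{b(b+1)}k .$$
By the Gaussian Poincaré inequality, $\phi_\mu(G/\sqrt k)$ has variance at most $1/k$. Its mean is
$$\frac1{\sqrt k}\sum_it_i\|V_k^Te_i\|\cdot\mathbb EN_\mu(g)\le\sqrt{b\,\psi(A)}.$$

Round the entries of each $\mu$ up to multiples of $\eta/b$ and normalize. This gives a finite set $\mathcal M$, depending only on $b$ and $\eta$. Every $\mu$ satisfies $\mu\le(1+\eta)\mu'$ entrywise for some $\mu'\in\mathcal M$, and then $N_\mu\le\sqrt{1+\eta}\,N_{\mu'}$. Combining these estimates,
$$(\mathbb E\,\Phi^2)^{1/2}\le\sqrt{1+\eta}\,\Big(\sqrt{b\,\psi(A)}+\sqrt{|\mathcal M|/k}+\sqrt{b(b+1)/k}\Big).$$
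For $k\ge C$, this yields
$$\mathbb E\,\Phi^2\le(1+\eta)\,b\,\psi(A)+\eta. \tag{5}$$

*Step 4: assembling the encoder.* Sparsify each leftover column of $Z$ by Lemma 3(i), preserving its $k$ inner products with $Z$. Here $a\le1$, so the squared error is at most $1/(r-k)\le2/r$.

Collect the blocks $\widehat Y$ and these columns into $F$, so that $Z^TF=I$. Multiplying each block by $(A^{-1})^T$ gives an $r$-sparse $H$ with the same range as $F$, and hence the same loss. By Lemma 4, (4) and (5), some rotation $O$ gives
$$\ell(H,X)-1\le\frac kr\Big((1+\eta)^2\big((1+\eta)\psi(A)+2\eta\big)+\frac{2b}k\Big).$$
For $\eta$ small and $C$ large, the right side is at most $ck/r$. ∎

It remains to show that $c_*$ is positive and smaller than $2/\pi\approx0.637$.

**Lemma 13.** $\ 0.03<c_*<0.603$.

*Proof. Upper bound.* Let $b=2$, and let $a_1,a_2$ be unit vectors at angle $\varphi\le\pi/2$. The function $\mu\mapsto\mathbb EN_{A,\mu}(g)$ is concave, since $N_{A,\mu}(x)$ is an infimum of concave functions of $\mu$. It is also symmetric, so it is largest at $\mu=(\frac12,\frac12)$.

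By (3), $\sqrt2\,N_{A,\mu}$ is then the support function of
$$\{y:\ |\langle a_1,y\rangle|\le1,\ \ |\langle a_2,y\rangle|\le1,\ \ \|y\|\le\sqrt2\}.$$
The boundary of this set consists of four segments of length $1+\tan(\varphi/2)$ and two arcs of radius $\sqrt2$ and angle $\pi/2-\varphi$. Its perimeter is
$$p(\varphi)=4+4\tan(\varphi/2)+2\sqrt2\,(\pi/2-\varphi).$$
By Cauchy's formula, the support function has mean $p(\varphi)/(2\pi)$ on the unit circle. Since $\mathbb E\|g\|=\sqrt{\pi/2}$, we get
$$\psi(A)=\frac{p(\varphi)^2}{32\pi}.$$
At $\varphi=3\pi/8$ we have $p(\varphi)<7.784$, and so $\psi(A)<0.603$.

*Lower bound.* Fix any $A$ and take $\mu$ uniform. Given $g$, let $S$ maximize $\|P_Sg\|^2-15|S|$ over all subsets of $[b]$, and put $y=g-P_Sg$. For every $T$,
$$\|P_Ty\|^2\le\|P_{S\cup T}\,g\|^2-\|P_Sg\|^2\le15|T|.$$
So (3) gives $N_{A,\mu}(g)\ge\|y\|^2/\sqrt{15b}$.

Comparing $S$ with the empty set shows that $15|S|\le\|P_Sg\|^2$. Therefore
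$$0.4\,\|P_Sg\|^2\le\max_T\big(\|P_Tg\|^2-9|T|\big).$$
The variable $\|P_Tg\|^2$ is chi-squared with $|T|$ degrees of freedom, so $\mathbb Ee^{0.45\|P_Tg\|^2}=10^{|T|/2}$. By Jensen's inequality,
$$\mathbb E\max_T\big(\|P_Tg\|^2-9|T|\big)\le\frac b{0.45}\ln\big(1+\sqrt{10}\,e^{-4.05}\big)\le0.124\,b .$$
Hence $\mathbb E\|P_Sg\|^2\le0.31\,b$ and $\mathbb E\|y\|^2\ge0.69\,b$. It follows that $\psi(A)\ge0.69^2/15>0.031$. ∎

## 3 Discussion

The threshold $k/\varepsilon$ comes from making all features share their variables. When each feature chooses its own, orthonormal encoders need about $(2/\pi)k/\varepsilon$ variables per feature. For any fixed slack in this constant, the encoder can be computed within the time of the column-based algorithm. General encoders need about $c_*k/\varepsilon$ variables per feature, which is strictly fewer.

Two questions remain open. The first is the numerical value of $c_*$. Our upper estimate uses only a two-dimensional basis, and any $A$ with smaller $\psi(A)$ improves it through Theorem 12. The second is the sharp constant when $r$ is comparable to $k$. Theorem 8 covers all $r\ge2k$, but our lower bounds take $r\to\infty$ with $k$ fixed.
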